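# The Price of Doing Without Side Information: Minimax Rates for Monotone, Curved Regressions With Classical Measurement Error

Claude

*Autonomous unpublished manuscript*

A nonlinear regression with independent errors in both variables can often be identified from the mismeasured regressor and the outcome alone. We ask how much precision is then lost, relative to knowing the measurement error distribution. We consider regression functions whose slope and curvature stay away from zero and compactly supported regressor densities, both with $m\ge4$ bounded derivatives. The measurement error is ordinary smooth of order $a\le m-1$, so that knowing its distribution would give the $L^2$ rate $n^{-m/(2m+2a+1)}$ for any regression error with finite variance. Without that knowledge, the smoothness of the *regression* error becomes decisive. If it is ordinary smooth of order $b$, the same rate is attainable up to a logarithmic factor if and only if $b\le m+1$. Past this threshold, the minimax rate is $n^{-m/(2a+2b-1)}$, again up to a logarithmic factor. For logistic regression errors it is exactly $(\ln n)^{-m}$, and for normal errors it is the same up to a power of $\ln\ln n$. These logarithmic rates persist even if the regression error distribution is known and the regressor is measured exactly with probability 0.99.

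KEY WORDS: Aliasing; Deconvolution; Errors-in-variables; Unknown error distribution.

## 1. INTRODUCTION

The precision of a nonparametric regression on a mismeasured covariate is usually thought to depend on the smoothness of the regression function and of the measurement error. The regression error enters only through its variance. We show that this changes when the measurement error distribution has to be learned from the regression itself. The setting is the classical one.

**Model 1.** We observe $n$ independent copies of the scalar pair $(x,y)$, where
$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x .$$
The function $g$ and the distributions of $x^*$, $\Delta x$, and $\Delta y$ are unknown.

**Assumption 1.** The variables $x^*,\Delta x,\Delta y$ are independent. Both errors have mean zero and variance at most $M$.

When the distribution of $\Delta x$ is known, Fan and Truong (1993) obtained polynomial rates for ordinary smooth measurement errors and logarithmic rates for supersmooth ones. The effect of replacing this knowledge by an auxiliary sample or by replicates is also well studied (Neumann 1997; Delaigle, Hall, and Meister 2008; Johannes 2009).

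Schennach and Hu (2013), extending the linear analysis of Reiersøl (1950), made the case that such side information is rarely needed for identification. The reason is that independence of $\Delta y$ restricts the entire joint distribution of $(x,y)$. In their simulations, where $g$ is parametric, doing without an instrument often costs little. They cautioned that fully nonparametric rates can be slow, but did not derive any. This raises a question: *when is independence of the regression error as good as knowing the measurement error distribution, and what is the loss when it is not?*

The closest results concern deconvolution with unknown noise that has independent coordinates. Gassiat, Le Corff, and Lehéricy (2022; see also their 2025 erratum) proved identification for light-tailed signals, including versions of Model 1, and studied logarithmic rates for the signal density. Capitao-Miniconi, Gassiat, and Lehéricy (2023, 2024) obtained logarithmic rates for the support of the signal and for repeated measurements. Their worst cases range over classes containing arbitrarily smooth noise, for which logarithmic rates occur even when the noise is known. They therefore do not isolate the cost of ignorance. Matias (2002) did find such a cost, in density deconvolution with normal noise of unknown variance.

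We answer the question for smooth, monotone, curved regression functions and smooth, compactly supported designs. There is a sharp threshold in the smoothness of $\Delta y$. Below it, the exponent of Fan and Truong is attainable with both error distributions unknown. Above it, the orders of the two errors add up and give a different exponent. For normal or logistic $\Delta y$, a problem with polynomial rates under side information has only logarithmic rates without it. Our proofs do not use the identification theorem of Schennach and Hu.

## 2. MINIMAX RESULT

Fix an integer $m\ge4$. Let $I=[-1,1]$, $J=[-1/2,1/2]$, and $\langle s\rangle=(1+s^2)^{1/2}$. A bound on an $m$th derivative is understood as a Lipschitz bound on the preceding one.

**Assumption 2.** The regressor $x^*$ has a density $f$ that vanishes outside $I$ and is at least $1/M$ on $J$. Its derivatives of orders $0,\dots,m$ are bounded by $M$ on $\mathbb R$.

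Thus the design fades out smoothly, and $J$ is a region where it is well populated.

**Assumption 3.** On $I$, the derivatives of $g$ of orders $0,\dots,m$ are bounded by $M$, and $|g'|\ge1/M$, $|g''|\ge1/M$.

This covers increasing concave relationships, such as responses with diminishing returns. It keeps $g$ away from the linear case, so the slow rates below cannot be blamed on a lack of nonlinearity.

**Definition 1.** A variable with characteristic function $A$ is *ordinary smooth of order* $a\ge0$ if, for all $s$,
$$|A(s)|\ge \langle s\rangle^{-a}/M,\qquad |A^{(j)}(s)|\le M\langle s\rangle^{-a-j}\quad(0\le j\le 2m).$$

This is the usual notion, with bounds on more derivatives. These bounds place the singularity of the distribution at zero. A sum of $k$ independent Laplace variables has order $2k$. An error that is zero with positive probability and otherwise normal has order $0$.

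**Assumption 4.** The error $\Delta x$ is ordinary smooth of order $a$, where $0\le a\le m-1$.

For a class of models, define the minimax risk
$$R_n=\inf_{\hat g}\ \sup\ E\|\hat g-g\|_{L^2(J)} .$$
Write $A$ and $B$ for the characteristic functions of $\Delta x$ and $\Delta y$. If $A$ were known, the Fourier transforms of $f$ and $fg$ would be $E[e^{isx}]/A(s)$ and $E[ye^{isx}]/A(s)$. Truncating their sample analogs gives the rate of Fan and Truong,
$$n^{-m/(2m+2a+1)},\tag{1}$$
whatever the distribution of $\Delta y$. This is our benchmark. Below, $\lesssim$ denotes an inequality up to a constant, valid for all large $n$.

**Theorem 1.** Consider the models satisfying Assumptions 1–4, with $M$ sufficiently large given $m$, $a$, and (in Case 1) $b$.

1. Suppose that $\Delta y$ is ordinary smooth of order $b\ge0$, and let
$$\nu=a+\max\{m+\tfrac12,\ b-\tfrac12\}.$$
Then $R_n\lesssim(\ln n/n)^{m/(2\nu)}$. If $b>a+3/2$, then also $R_n\gtrsim n^{-m/(2\nu)}$.

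2. Suppose that $|B(t)|\ge e^{-M|t|}/M$ for all $t$. Then $R_n\asymp(\ln n)^{-m}$.

3. With no further condition on $\Delta y$,
$$(\ln n)^{-m}\lesssim R_n\lesssim(\ln\ln n/\ln n)^m .$$

The lower bounds hold with one fixed, known distribution of $\Delta y$. In Cases 2 and 3, this can be any member of the class with $|B(t)|\le Ce^{-c|t|}$ for some $C,c>0$. They continue to hold if, in addition, $\Delta x$ is known to be the sum of a variable with characteristic function $\langle s\rangle^{-a}$ and an independent variable that equals zero with probability at least 0.99.

Since $m+1>a+3/2$, Case 1 shows that (1) is attainable up to logarithms exactly when $b\le m+1$. For $a=0$, the last statement says that mismeasuring one observation in a hundred, by an error of unknown distribution, rules out every polynomial rate under normal regression errors.

The slow rates have a simple source. Suppose that $g$ carries a small periodic ripple of frequency $\omega$. A large ripple that is strongly attenuated by measurement error resembles a small ripple that is weakly attenuated. One might expect higher-order moments of $y$ to separate the two. However, a single change in the measurement error distribution compensates for the change of ripple in *all* slowly varying functions of $g(x^*)$ at once, up to an error that is exponentially small in $\omega$. Separating the models requires frequencies of order $\omega$ in both $x$ and $y$, where both errors attenuate the signal.

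Schennach and Hu (2013, sec. 2) remarked that rapid oscillation of $g$ could pass for noise, and they excluded infinitely many turning points. The ripples used here are so small that $g$ remains increasing and convex.

The proof, given in full in the Appendix, has four steps:

1. We show that curvature makes the characteristic function of $(x^*,g(x^*))$ decay slowly in directions normal to the graph of $g$.
2. We use these directions to prove that two models that nearly agree up to frequency $\omega$ have regression functions within $O(\omega^{-m})$ of each other.
3. We determine the frequency that the data can reach in each case, which gives the upper bounds.
4. We derive an exact identity that trades ripples for measurement error, which gives the lower bounds beyond (1).

## 3. ESTIMATION

Let $\varphi(s,t)=E[e^{isx^*+itg(x^*)}]$. By Assumption 1, the characteristic function of $(x,y)$ is
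$$\Psi(s,t)=\varphi(s,t)A(s)B(t).$$
Let $\hat\Psi$ be its empirical counterpart, and put $\varepsilon_n=(\ln n/n)^{1/2}$. Estimate $E[x]$ and $E[y]$ by the medians of $\lceil 8\ln n\rceil$ block means (Nemirovsky and Yudin 1983).

Mark a candidate model from the class with tildes. Call it *compatible* with the sample if its two means are within $C_0\varepsilon_n$ of these estimates and
$$|\tilde\Psi-\hat\Psi|\le C_0\varepsilon_n\quad\text{on }[-n,n]^2,\tag{2}$$
where $C_0$ is a large constant. The basic estimator is the regression function of a compatible model, or zero if there is none. It attains all the upper bounds except that of Case 1 with $b>m$.

In that case, we reduce the noise by averaging $\hat\Psi$ over neighboring frequencies. Because $\Psi$ oscillates, its phase must first be removed. Split the sample in two, and let a pilot model, marked with $\circ$, be compatible with the first half. Put $\omega=\varepsilon_n^{-1/\nu}$. Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,2m-1$.

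For each grid point $z=(s,t)\in n^{-1}\mathbb Z^2$ with $1\le|t|\le\omega$ and $|s|\le2M|t|$, set $h=h_0(|t|/\omega)^{1/2}$, where $h_0$ is a small constant. The *box* of $z$ is the square with center $z$ and half-side $h|t|$. Retain $z$ if $|\varphi^\circ|\ge(c_1/2)|t|^{-1/2}$ on its box, with $c_1$ as in Lemma 1 of the Appendix. For retained $z$, define
$$\Lambda_z(\Theta)=\iint K(u)K(v)\,\frac{\Theta}{\Psi^\circ}\bigl(s+h|t|u,\ t+h|t|v\bigr)\,du\,dv .$$
With $\hat\Psi$ now computed from the second half, select a model that is compatible with that half and satisfies
$$|\Lambda_z(\tilde\Psi-\hat\Psi)|\le C_0(|t|/\omega)^m\quad\text{for all retained }z.\tag{3}$$

To make these selections measurable, take the first acceptable member of a fixed countable family of models, dense with respect to the means and the uniform norm in (2). The estimators use the constants of the class. Their purpose is to establish what is attainable, and we make no claim about their computational cost.

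## 4. EXAMPLE

Let $m=4$ and $a=2$, the order of a Laplace measurement error. With the distribution of $\Delta x$ known, the rate $n^{-4/13}$ is attainable in every row of Table 1.

*Table 1. Minimax rates without side information. Polynomial rates are up to logarithmic factors.*

| Regression error | Rate |
|---|---|
| Ordinary smooth, $b=4$ or $5$ | $n^{-4/13}$ |
| Ordinary smooth, $b=6$ | $n^{-4/15}$ |
| Ordinary smooth, $b=10$ | $n^{-4/23}$ |
| Logistic or centered Type I extreme value | $(\ln n)^{-4}$ |
| Normal | between $(\ln n)^{-4}$ and $(\ln\ln n/\ln n)^4$ |

## 5. CONCLUSION

For the monotone, curved regressions and smooth designs considered here, an independent, ordinary smooth regression error restores the Fan–Truong exponent exactly when its order is at most $m+1$. Beyond that point, knowledge of the measurement error distribution improves the rate. Under normal or logistic regression errors, it makes the difference between polynomial and logarithmic convergence. These findings concern nonparametric $g$ and do not conflict with root $n$ estimation of parametric specifications.

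We have not removed the logarithmic gap in Case 1 or the $\ln\ln n$ gap in Case 3. Nor have we determined the optimal exponent when $b\le a+3/2$ or $a>m-1$.

## APPENDIX: PROOF OF THEOREM 1

Throughout, $\|\cdot\|$ is the $L^2$ norm, and the Fourier transform of a function $w$ is $\hat w(s)=\int w(x)e^{isx}dx$. The constants $c,C$ are uniform over the class and may change from line to line.

### A.1 Preliminaries

Let $\mathcal G$ be the set of pairs $(f,g)$ satisfying Assumptions 2 and 3. It is compact in $C^2$. Put $u_t=fe^{itg}$, so that $\varphi(\cdot,t)=\hat u_t$. With $\tau=1/(4M)$, we have $|\varphi|,|A|,|B|\ge1/2$ for $|s|,|t|\le\tau$.

The function $\varphi$ is entire of exponential type. For each complex $s$, the function $\varphi(s,\cdot)$ is the Fourier transform of a nonzero measure, because $g$ is injective. Hence it is not identically zero, and the same is true of each $\varphi(\cdot,t)$. By compactness, for each $\Omega$ there is $c_\Omega>0$ such that, throughout $\mathcal G$,
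$$\min_{|s|\le\Omega}\max_{|t|\le\tau}|\varphi(s,t)|\ge c_\Omega,\qquad \min_{|t|\le\Omega}\max_{|s|\le\tau}|\varphi(s,t)|\ge c_\Omega.\tag{A.1}$$

We measure the distance between two pairs by
$$d=\|\tilde u_0-u_0\|+\|\tilde u_\tau-u_\tau\|.$$
We have $\tilde u_t-u_t=(\tilde f-f)e^{it\tilde g}+f(e^{it\tilde g}-e^{itg})$ and $\tau|\tilde g-g|\le1/2$. Therefore $\|f(\tilde g-g)\|\lesssim d$. It follows that $\|\tilde g-g\|_{L^2(J)}\lesssim d$ and that, for complex $s,t$,
$$|\tilde\varphi(s,t)-\varphi(s,t)|\lesssim d\,(1+|t|)\,e^{|\operatorname{Im}s|+M|\operatorname{Im}t|}.\tag{A.2}$$

The next lemma is a uniform version of the stationary phase formula.

**Lemma 1.** There are $c_1>0$ and $t_1\ge1$ such that $|\varphi(s,t)|\ge c_1|t|^{-1/2}$ whenever $|t|\ge t_1$ and $-s/t\in g'(J)$.

*Proof.* Let $s=-tg'(x_0)$ and $x_\theta=x_0+\theta(x-x_0)$. Taylor's formula gives $g(x)-g(x_0)-g'(x_0)(x-x_0)=\pm z^2/2$, where
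$$z=(x-x_0)V^{1/2},\qquad V=2\int_0^1(1-\theta)|g''(x_\theta)|\,d\theta .$$
The derivative $z'=V^{-1/2}\int_0^1|g''(x_\theta)|\,d\theta$ is bounded above and below and is Lipschitz, uniformly over $\mathcal G$. Thus $|\varphi(s,t)|=|\int F(z)e^{\pm itz^2/2}dz|$, where $F=f/z'$ is uniformly Lipschitz, has uniformly bounded support, and satisfies $F(0)\ge M^{-3/2}$. By Parseval's identity,
$$|t|^{1/2}|\varphi(s,t)|=(2\pi)^{-1/2}\Bigl|\int\hat F(\sigma)e^{\mp i\sigma^2/(2t)}d\sigma\Bigr|=(2\pi)^{1/2}F(0)+O(|t|^{-1/4}).$$
The last step uses the Cauchy–Schwarz bound $\int|\hat F(\sigma)|\min(1,\sigma^2/|t|)\,d\sigma\lesssim\|F'\|\,|t|^{-1/4}$. ∎

Call the points in Lemma 1 *stationary*. Call $(s,t)$ *central* if $|t|\ge2t_1$ and $-s/t\in g'([-1/4,1/4])$. At all these points, $|t|/M\le|s|\le M|t|$.

### A.2 Stability

**Lemma 2.** Fix $a,b,L\ge0$, and let $\omega\ge1$. Suppose that two pairs in $\mathcal G$ and functions $\alpha,\beta$ with $\alpha(0)=\beta(0)=1$ satisfy

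(i) $|\nabla\tilde\varphi(0,0)-\nabla\varphi(0,0)|\le L\omega^{-m}$;

(ii) $|\tilde\varphi(s,t)-\alpha(s)\beta(t)\varphi(s,t)|\le L\omega^{-(m+a+1/2)}\langle s\rangle^a\langle t\rangle^b$ on $[-\omega,\omega]^2$;

(iii) $|\alpha(s)\beta(t)-1|\le L\{d|t|^{3/2}+(|t|/\omega)^m\}$ at the central points of $[-\omega,\omega]^2$.

Then $d\le C\omega^{-m}$, where $C$ depends only on $m,M,a,b,L$.

*Proof.* We argue by normalization and compactness, a device familiar from elliptic estimates (e.g., Simon 1997). Suppose that $d\omega^m\to\infty$ along a sequence, whose index we suppress. Since $d$ is bounded, $\omega\to\infty$. We may assume that both pairs converge in $\mathcal G$.

*Step 1: $d\to0$.* This step follows the identification argument of Gassiat, Le Corff, and Lehéricy (2022). Apply (ii) at $(s,0)$, $(0,t)$, and $(s,t)$. The limits then satisfy
$$\tilde\varphi(s,t)\varphi(s,0)\varphi(0,t)=\varphi(s,t)\tilde\varphi(s,0)\tilde\varphi(0,t)$$
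on $[-\tau,\tau]^2$, and hence on $\mathbb C^2$. Given $s_0\in\mathbb C$, choose $t$ so that $\varphi$ and $\tilde\varphi$ are both nonzero at $(s_0,t)$ and $(0,t)$. This shows that $\varphi(\cdot,0)$ and $\tilde\varphi(\cdot,0)$ have the same zeros, with the same multiplicities.

By Hadamard's factorization theorem, their ratio is $e^{c+c's}$. It equals one at zero and has derivative zero there by (i), so it is identically one. The same applies in $t$. Thus $\tilde\varphi=\varphi$ in the limit. The limiting densities coincide, the limiting regression functions coincide where the density is positive, and $d\to0$.

*Step 2: bounds on $\alpha$ and $\beta$.* Put
$$R=\min\{(\omega d^{-1/m})^{1/2},\,d^{-1/2}\},\qquad \mathcal E(\rho)=d\rho^{3/2}+(\rho/\omega)^m .$$
Then $R\to\infty$, $R=o(\omega)$, $R^{-m}=o(d)$, and $\mathcal E(R)\to0$. We claim that
$$|\alpha(s)-1|\lesssim\mathcal E(\langle s\rangle),\qquad|\beta(t)-1|\lesssim\mathcal E(\langle t\rangle)\qquad(|s|,|t|\le R).\tag{A.3}$$
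On bounded sets, (ii) and (A.2) give $|\alpha\beta-1||\varphi|\lesssim\mathcal E(1)$. Taking $s=0$ or $t=0$ proves (A.3) on $[-\tau,\tau]$. Then (A.1) extends it to any fixed bounded interval.

The endpoints of the interval $|g'|([-1/4,1/4])$ have ratio at least $\gamma=1+1/(2M^2)$. So for $2\gamma t_1\le|t|\le MR$, there is an $s$ for which both $(s,t)$ and $(s,t/\gamma)$ are central. By (iii),
$$\beta(t)/\beta(t/\gamma)=1+O(\mathcal E(|t|)).$$
Iterate until the argument lies in a fixed bounded interval. The errors sum geometrically, since $\mathcal E(\rho/\gamma)\le\gamma^{-3/2}\mathcal E(\rho)$. This proves the bound on $\beta$ for $|t|\le MR$. Every $s$ with $2Mt_1\le|s|\le R$ is the first coordinate of a central point, so (iii) now gives the bound on $\alpha$.

*Step 3: a nonzero limit.* By (A.2) and Montel's theorem, a subsequence of $(\tilde\varphi-\varphi)/d$ converges locally uniformly on $\mathbb C^2$ to a function $\psi$.

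Let $t\in\{0,\tau\}$. The functions $\langle s\rangle^m\varphi(s,t)$ and $\langle s\rangle^m\tilde\varphi(s,t)$ are bounded in $L^2(ds)$. Fix $\Omega\ge1$. Using (ii) and (A.3) for $\Omega<|s|\le R$, and smoothness alone for $|s|>R$, we obtain
$$\|(\tilde\varphi-\varphi)(\cdot,t)\|_{L^2(|s|>\Omega)}\lesssim\sup_{\rho\ge\Omega}\frac{\mathcal E(\rho)}{\rho^{m}}+\omega^{-m}+R^{-m}\lesssim d\,\Omega^{3/2-m}+o(d).$$
By Plancherel's theorem, the two norms over the whole line sum to $(2\pi)^{1/2}d$. Taking $\Omega$ large shows that $\psi\not\equiv0$.

*Step 4: the limit must vanish.* At each fixed real point, (ii) gives $(\tilde\varphi-\varphi)/d=\varphi(\alpha\beta-1)/d+o(1)$. From now on, $f,g,\tilde g,\varphi$ denote the limits. Outside discrete sets,
$$\frac{\alpha(s)-1}{d}\to p(s):=\frac{\psi(s,0)}{\varphi(s,0)},\qquad \frac{\beta(t)-1}{d}\to q(t):=\frac{\psi(0,t)}{\varphi(0,t)} .$$
Hence $\psi=\{p(s)+q(t)\}\varphi$ almost everywhere. By (A.3), $|p(s)|\lesssim\langle s\rangle^{3/2}$ and $|q(t)|\lesssim\langle t\rangle^{3/2}$. So $p$ and $q$ are the Fourier transforms of tempered distributions $P$ and $Q$.

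Let $\mu$ be the limiting law of $(x^*,g(x^*))$. Then $\psi$ is the Fourier transform of $P*_1\mu+Q*_2\mu$, where the subscript indicates the coordinate of convolution. By (A.2), this distribution is also the limit of the differences of the two latent laws, divided by $d$. It is therefore supported on the union $\Gamma$ of the graphs of $g$ and $\tilde g$.

On a product test function $\theta_1(x)\theta_2(y)$, the distribution $P*_1\mu$ takes the value
$$\int P[\theta_1(x+\cdot)]\,\theta_2(g(x))f(x)\,dx .$$
Its support thus lies in $\mathbb R\times g(\operatorname{supp}f)$. Since $g$ is strictly monotone, concentrating $\theta_2$ shows that the support contains $(x+c,g(x))$ whenever $f(x)>0$ and $c\in\operatorname{supp}P$. Likewise, the support of $Q*_2\mu$ lies in $\operatorname{supp}f\times\mathbb R$ and contains $(x,g(x)+c)$ whenever $f(x)>0$ and $c\in\operatorname{supp}Q$.

Suppose that $0\ne c\in\operatorname{supp}P$. Choose $x$ with $f(x)>0$ and $x+c\notin\operatorname{supp}f$. Then $(x+c,g(x))\in\Gamma$. Since $g(x)=\tilde g(x)$, this contradicts the injectivity of $g$ or of $\tilde g$.

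Suppose that $0\neq c\in\operatorname{supp}Q$. Choose $x$ with $f(x)>0$ and $g(x)+c\notin g(\operatorname{supp}f)$. Then $(x,g(x)+c)\in\Gamma$, contradicting $g(x)=\tilde g(x)$.

Thus $P$ and $Q$ are supported at zero. So $p$ and $q$ are polynomials, of degree at most one by the growth bound. Finally, $\psi(0,0)=0$, and $\nabla\psi(0,0)=0$ by (i). Hence $p=q=0$, which contradicts Step 3. ∎

We will often have the bounds
$$|\nabla(\tilde\varphi-\varphi)(0,0)|\lesssim\varepsilon,\qquad|\tilde\varphi-\alpha\beta\varphi|\lesssim\varepsilon\langle s\rangle^a\langle t\rangle^b .\tag{A.4}$$
At stationary points where these hold, Lemma 1 and (A.2) give
$$|\alpha\beta-1|\lesssim d|t|^{3/2}+\varepsilon|t|^{a+b+1/2}.\tag{A.5}$$
Lemma 2 therefore has the following consequence.

**Corollary 1.** If $\alpha(0)=\beta(0)=1$ and (A.4) holds on $[-\omega,\omega]^2$ with $\varepsilon\lesssim\omega^{-(a+\max(b,m)+1/2)}$, then $d\lesssim\omega^{-m}$.

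### A.3 Upper Bounds

The true model is compatible, even with $C_0/2$ in place of $C_0$, with probability $1-O(1/n)$. For the means, apply Chebyshev's inequality within blocks and Hoeffding's inequality across them. For (2), apply Hoeffding's inequality on a grid of mesh $n^{-2}$, and note that the Lipschitz constant of $\hat\Psi$ exceeds $n$ with probability $O(1/n)$.

The loss is bounded, so the exceptional event is negligible. Off that event, the means of the selected model are within $O(\varepsilon_n)$ of the true ones, and $|\tilde\Psi-\Psi|\lesssim\varepsilon_n$ on $[-n,n]^2$. In Cases 1 and 2, take $\alpha=A/\tilde A$ and $\beta=B/\tilde B$, so that
$$|\tilde\varphi-\alpha\beta\varphi|=|\tilde\Psi-\Psi|/|\tilde A\tilde B|.\tag{A.6}$$

*Case 2.* With $\omega=(\ln n)/(4M)$, the quantity (A.6) is $O(n^{-1/5})$ on $[-\omega,\omega]^2$. Apply Corollary 1 with both exponents equal to zero.

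*Case 1, $b\le m$.* By (A.6), condition (A.4) holds with $\varepsilon=\varepsilon_n$. Apply Corollary 1 with $\omega=\varepsilon_n^{-1/\nu}$.

*Case 1, $b>m$.* Again (A.4) holds with $\varepsilon=\varepsilon_n=\omega^{-\nu}$. This gives (i) and (ii) of Lemma 2, and it remains to prove (iii). Since $a+b+1/2\le\nu+1$, Corollary 1 bounds the distance from the pilot to the truth by
$$d^\circ\lesssim\varepsilon_n^{m/(\nu+1)}=\omega^{-m\nu/(\nu+1)}\le\omega^{-3}.$$
Here we used $m\ge4$ and $\nu\ge9/2$.

We first check that the truth satisfies (3). Conditional on the pilot, $\Lambda_z(\hat\Psi)$ is a sample average of a function $w(x,y)$. On a retained box, $1/|\Psi^\circ|\lesssim|t|^{a+b+1/2}$. Plancherel's theorem and the triangle inequality give
$$\|w\|\lesssim\sigma:=|t|^{a+b-1/2}/h,\qquad\|w\|_\infty\lesssim\sigma h|t|\le\sigma/\varepsilon_n .$$
The density of $(x,y)$ is at most $\|f\|_\infty\|f_{\Delta y}\|_\infty$, which is bounded because $b>1$. So $\operatorname{var}w\lesssim\sigma^2$. There are $O(n^3)$ grid points. By Bernstein's inequality, with probability $1-O(1/n)$, all retained points satisfy
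$$|\Lambda_z(\hat\Psi-\Psi)|\lesssim\sigma\varepsilon_n\lesssim(|t|/\omega)^{\nu-1/2}\le(|t|/\omega)^m .$$
Hence a model is selected, and it satisfies $|\Lambda_z(\Psi-\tilde\Psi)|\lesssim(|t|/\omega)^m$.

Now take a central point of $[-\omega,\omega]^2$, and round it toward zero to a grid point $z=(s,t)$. For small $h_0$ and large $n$, the box of $z$ consists of stationary points. On it, Lemma 1 and (A.2) give $|\varphi^\circ/\varphi-1|\lesssim d^\circ|t|^{3/2}\lesssim\omega^{-3/2}$. In particular, $z$ is retained. With $Z=(AB-\tilde A\tilde B)/(A^\circ B^\circ)$, we have $|Z|\asymp|\alpha\beta-1|$ and
$$\frac{\Psi-\tilde\Psi}{\Psi^\circ}=Z+Z\Bigl(\frac{\varphi}{\varphi^\circ}-1\Bigr)+\frac{\tilde A\tilde B}{A^\circ B^\circ}\,\frac{\varphi-\tilde\varphi}{\varphi^\circ}.$$
By (A.5), $|Z|\lesssim d|t|^{3/2}+|t|(|t|/\omega)^m$ on the box. The last two terms are therefore $O(d|t|^{3/2}+(|t|/\omega)^m)$.

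By Definition 1, the partial derivatives of $Z$ of order $j\le2m$ are $O(|t|^{-j})$ on the box. The kernel average of $Z$ thus differs from $Z(z)$ by $O(h^{2m})=O((|t|/\omega)^m)$. This proves the bound in (iii) at $z$. It extends to the original point because $Z$ is Lipschitz and $1/n\lesssim\omega^{-m}$. Lemma 2 gives $d\lesssim\omega^{-m}=(\ln n/n)^{m/(2\nu)}$.

*Case 3.* Here $B$ may vanish, so we construct $\alpha$ and $\beta$ by extrapolation. Let $F$ be the Fourier transform of a measure of total variation at most 2 on $[-C,C]$. Let $U$ be an interval of length $\ell$ whose points are all within distance $D$ of a real number $z$. Lagrange interpolation at $k+1$ equally spaced points of $U$ gives
$$|F(z)|\le(2eD/\ell)^k\sup_U|F|+2\{eCD/(k+1)\}^{k+1}.\tag{A.7}$$
Indeed, the absolute values of the Lagrange weights sum to at most $(2Dk/\ell)^k/k!$, and $|F^{(k+1)}|\le2C^{k+1}$.

Apply (A.7) to $F=\tilde\varphi(0,\cdot)$, with $z=0$, $D\ge1$, and $k$ a large multiple of $D$. Since $F(0)=1$, each subinterval of $[-D,D]$ of length at least $cD$ contains a point where $|F|\ge e^{-CD}$.

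For $|s|\ge Mt_1$, the values $t'$ that make $(s,t')$ stationary form such an interval, with $D=M|s|$. For smaller $|s|$, we use (A.1). Thus, for large $\omega$ and each $|s|\le\omega$, there is $t'=t'(s)$ in $[-M\omega,M\omega]$ with
$$|\varphi(s,t')\tilde\varphi(0,t')|\ge e^{-C_1\omega}.$$
Symmetrically, for $|t|\le\omega$ there is $s'=s'(t)$ in the same interval with $|\varphi(s',t)\tilde\varphi(s',0)|\ge e^{-C_1\omega}$. Define
$$\alpha(s)=\frac{\tilde\varphi(s,t')\varphi(0,t')}{\varphi(s,t')\tilde\varphi(0,t')},\qquad\beta(t)=\frac{\tilde\varphi(s',t)\varphi(s',0)}{\varphi(s',t)\tilde\varphi(s',0)} .$$
Then $\alpha(0)=\beta(0)=1$ and $|\tilde\varphi-\alpha\beta\varphi|\le e^{2C_1\omega}|X|$, where
$$X=\tilde\varphi(s,t)\varphi(s,t')\tilde\varphi(0,t')\varphi(s',t)\tilde\varphi(s',0)-\varphi(s,t)\tilde\varphi(s,t')\varphi(0,t')\tilde\varphi(s',t)\varphi(s',0).$$

Regard $X$ as a function of four free variables. Multiplying it by $(A\tilde A)(s)(A\tilde A)(s')(B\tilde B)(t)(B\tilde B)(t')$ gives the same expression with $\Psi,\tilde\Psi$ in place of $\varphi,\tilde\varphi$. Hence $|X|\lesssim\varepsilon_n$ on $[-\tau,\tau]^4$.

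Apply (A.7) along lines through the origin, with $k=\lceil C_2\omega\rceil$ and $C_2\ge2C_1+1$ large. On $[-M\omega,M\omega]^4$, this gives $|X|\lesssim\varepsilon_n(C\omega)^k+e^{-k}$. For $\omega=c\ln n/\ln\ln n$ with $c$ small, the bound is $O(e^{-C_2\omega})$. So $|\tilde\varphi-\alpha\beta\varphi|\lesssim e^{-\omega}$, and Corollary 1 applies with both exponents equal to zero.

### A.4 Trading Ripples for Measurement Error

Let $\xi(\theta)=\sum_{k\ne0}k^{-2m}e^{ik\theta}$. This real periodic function is $C^m$, and on $(0,2\pi)$ it is a rescaled Bernoulli polynomial. Let $\zeta\not\equiv0$ be real, smooth, $2\pi$-periodic, of mean zero, and equal to zero near $\theta=0$. For $\eta\in(0,1]$, put $\tilde\xi=\xi+\eta\zeta$. With $\delta=\omega^{-m}$, define
$$Tv(x)=v\bigl(x+\delta\xi(\omega x)\bigr),\qquad\tilde Tv(x)=v\bigl(x+\delta\tilde\xi(\omega x)\bigr).$$
The next lemma uses the separation of spectral copies that underlies the sampling theorem (Shannon 1949).

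**Lemma 3.** For large $\omega$, there is a real function $r$ with $\hat r(0)=\hat r'(0)=0$ such that
$$\tilde Tv=Tv+r*Tv$$
for every $v\in L^2$ whose Fourier transform vanishes outside $[-\omega/4,\omega/4]$. The functions $\hat r(\omega\,\cdot)/\eta$ are bounded in the Schwartz space, uniformly in $\omega$ and $\eta$.

*Proof.* For complex $z$, write $e^{-iz\xi(\theta)}=\sum_kC_k(z)e^{-ik\theta}$, and define $\tilde C_k$ from $\tilde\xi$ in the same way. Periodic functions with Fourier coefficients $O(\langle k\rangle^{-2m})$ form a Banach algebra. Expanding the exponential in that algebra gives, uniformly for $|z|\le1$,
$$C_0(z)=1+O(|z|),\qquad C_k(z)=-izk^{-2m}\{1+O(|z|)\}\quad(k\neq0).$$

The function $e^{-iz\tilde\xi}-e^{-iz\xi}=e^{-iz\xi}(e^{-iz\eta\zeta}-1)$ vanishes near the singular point of $\xi$. It is therefore smooth, and each of its derivatives in $\theta$ is $O(\eta|z|)$. So $|\tilde C_k-C_k|=O(\eta|z|\langle k\rangle^{-j})$ for every $j$.

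It follows that $w_k=\tilde C_k/C_k-1$ extends analytically to a disk $|z|<z_0$ not depending on $k$, where it is $O(\eta\langle k\rangle^{-j})$ for every $j$. Also $w_0(0)=w_0'(0)=0$, because $\zeta$ has mean zero.

Let $\chi$ be a smooth even function that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. When $\delta\omega\le z_0$, define
$$\hat r(\omega s)=\sum_k\chi(s-k)\,w_k\bigl(\delta\omega(s-k)\bigr).$$
Cauchy's estimates give the Schwartz bounds. The function $r$ is real because $w_{-k}(-z)=\overline{w_k(z)}$ for real $z$. Finally, Fourier inversion of $v$ gives
$$\widehat{Tv}(k\omega+\sigma)=C_k(\delta\sigma)\hat v(\sigma)\qquad(|\sigma|\le\omega/2),$$
and likewise for $\tilde T$. Hence $\widehat{\tilde Tv}=(1+\hat r)\widehat{Tv}$. ∎

### A.5 Lower Bounds

*Error distributions.* Let $H_a$ be the symmetrized gamma law with characteristic function $\langle s\rangle^{-a}$, so that $H_0$ is the point mass $\delta_0$. Let $\kappa(x)=c\langle x\rangle^{-2m-2}$ be a probability density, and put
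$$\kappa_\omega=\omega\kappa(\omega\,\cdot),\qquad G_\omega=(1-\lambda)\delta_0+\lambda\kappa_\omega,\qquad\lambda=1/200 .$$
The derivatives of $\hat\kappa$ up to order $2m$ decrease rapidly. So $G_\omega$ is ordinary smooth of order zero, uniformly in $\omega\ge1$. In Case 1, give $\Delta y$ the law $H_b*G_1$. In Cases 2 and 3, give it the fixed law in the theorem.

*Distances between models.* In each pair of models below, both measurement error laws have $G_1$ as a convolution factor, and
$$\tilde\Psi-\Psi=\hat G(s)\langle s\rangle^{-a}\hat D_t(s)B(t)$$
for some functions $D_t(x)$, with $G=G_1$ or $G=G_1*G_\omega$. Define
$$\|D_t\|_*=\sum_{l\le m+1}\bigl\|\langle x\rangle^{m+1}(H_a*\partial_t^lD_t)\bigr\| .$$
Convolution in $x$ with a signed measure is bounded in this norm if the measure has bounded absolute moments up to order $m+1$.

Let $p,\tilde p$ be the two densities of $(x,y)$. Following Fan (1991), we use heavy tails to control the chi-squared divergence. In Case 1, with probability $\lambda^2$, both errors contain a summand with density $\kappa$. The other summands have bounded second moments, so $p,\tilde p\gtrsim\kappa(x)\kappa(y)$. Plancherel's theorem in $y$ and Leibniz's rule then give
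$$\chi^2(\tilde p,p)\lesssim\bigl\|\langle x\rangle^{m+1}\langle y\rangle^{m+1}(\tilde p-p)\bigr\|^2\lesssim\int\langle t\rangle^{-2b}\|D_t\|_*^2\,dt .\tag{A.8}$$

Write $\|w\|_{-a}=\|\langle s\rangle^{-a}\hat w\|$. Every derivative of $\langle s\rangle^{-a}$ is $O(\langle s\rangle^{-a})$. This fact and Hölder's inequality give, respectively,
$$\|D_t\|_*\lesssim\sum_{j,l\le m+1}\|x^j\partial_t^lD_t\|_{-a},\qquad\|w\|_{-a}\lesssim\|w\|^{1-\frac a{m-1}}\|w\|_{-(m-1)}^{\frac a{m-1}} .\tag{A.9}$$

*A nearly band-limited design.* Let $g_0(x)=x+x^2/4$. Let $f_*$ be a smooth density that is positive exactly on $(-3/4,3/4)$. For a large integer $N$, let $f_0$ be the convolution of $f_*$ with $N$ uniform densities on $[-1/(8N),1/(8N)]$. This is a standard construction of cutoff functions (Hörmander 1990, chap. 1).

The density $f_0$ is supported in $[-7/8,7/8]$. Uniformly in $N$, it is bounded below on $[-9/16,9/16]$ and bounded in $C^m$. Differentiating the uniform factors also gives $\|f_0^{(j)}\|_\infty\le\|f_*\|_\infty(8N)^j$ for $j\le N$.

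Put $v_t=f_0e^{itg_0}$ and $\omega=800N$. Let $|t|\le N$ and $l\le m+1$. The entire function $g_0^le^{itg_0}$ is $O(e^{2N})$ within complex distance one of $I$. Cauchy's estimates and Leibniz's rule give $\|\partial_x^N\partial_t^lv_t\|\lesssim(9e^2N)^N$. Since $9e^2/200<e^{-1}$,
$$\bigl\|\widehat{\partial_t^lv_t}\bigr\|_{L^2(|s|>\omega/4)}\lesssim e^{-N}.\tag{A.10}$$

*The two models.* With $r$ from Lemma 3 and normalizing constants $c_N,\tilde c_N\to1$, take
$$f=Tf_0/c_N,\qquad g=Tg_0,\qquad\Delta x\sim H_a*G_1*G_\omega*(\delta_0+r),$$
$$\tilde f=\tilde Tf_0/\tilde c_N,\qquad\tilde g=\tilde Tg_0,\qquad\Delta\tilde x\sim H_a*G_1*G_\omega .$$
The two ripples are bounded in $C^m$ and tend to zero in $C^{m-1}$. So both pairs belong to $\mathcal G$ when $M$ and $N$ are large.

By Lemma 3, $|r|\lesssim\eta\kappa_\omega$. Also $\kappa*\kappa\lesssim\kappa$. Hence, for a small fixed $\eta$,
$$G_\omega*(\delta_0+r)=(1-\lambda)\delta_0+\{\lambda\kappa_\omega+(1-\lambda)r+\lambda\kappa_\omega*r\}$$
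is a probability measure. It has mean zero and mass $1-\lambda$ at zero, and it is uniformly ordinary smooth of order zero. Both models therefore satisfy Assumptions 1–4. Since $(1-\lambda)^2>0.99$, they also satisfy the last restriction in the theorem. Their separation is
$$\|\tilde g-g\|_{L^2(J)}\asymp\eta\delta\asymp N^{-m}.\tag{A.11}$$

For this pair, $D_t=\tilde u_t-u_t-r*u_t$. The operator $S=\tilde T-T-r*T$ is uniformly bounded on $L^2$ and annihilates the band-limited functions of Lemma 3. For $|t|\le N$, (A.10) thus gives $\|S\partial_t^lv_t\|\lesssim e^{-N}$. Compact support and the rapid decay of $r$ give $\|\langle x\rangle^{2m+2}S\partial_t^lv_t\|\lesssim1$. By the Cauchy–Schwarz inequality,
$$\|\langle x\rangle^{m+1}S\partial_t^lv_t\|\lesssim e^{-N/2}.$$
In particular, $\tilde c_N-c_N=\int Sv_0=O(e^{-N/2})$. Since $D_t=Sv_t/c_N+(1/\tilde c_N-1/c_N)\tilde Tv_t$, we obtain
$$\|D_t\|_*\lesssim e^{-N/2}\qquad(|t|\le N).\tag{A.12}$$

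For $|t|>N$, let $F=x^jg^lf$ and let $\theta$ be a test function. Integrating by parts $m-1$ times, using $e^{itg}=(itg')^{-1}\partial_xe^{itg}$, gives
$$\Bigl|\int Fe^{itg}\theta\,dx\Bigr|\lesssim|t|^{1-m}\sum_{k\le m-1}\|\theta^{(k)}\| .$$
Thus $\|Fe^{itg}\|_{-(m-1)}\lesssim|t|^{1-m}$, and the same holds in the second model. By (A.9),
$$\|D_t\|_*\lesssim\|u_t\|_*+\|\tilde u_t\|_*\lesssim|t|^{-a}\qquad(|t|>N).\tag{A.13}$$

*Cases 2 and 3.* By Plancherel's theorem, (A.12), and (A.13),
$$\|\tilde p-p\|^2\lesssim\int|B(t)|^2\|D_t\|_*^2\,dt\lesssim e^{-cN}.$$
The Cauchy–Schwarz and Chebyshev inequalities give $\int|\tilde p-p|\le2L\|\tilde p-p\|+C/L^2$ for every $L>0$. So the total variation distance is also exponentially small in $N$. With $N=\lceil C\ln n\rceil$ and $C$ large, the distance between the laws of the two samples tends to zero. Le Cam's two-point bound and (A.11) give $R_n\gtrsim(\ln n)^{-m}$.

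*Case 1, $b>m+1$.* By (A.8), (A.12), and (A.13), $\chi^2(\tilde p,p)\lesssim N^{1-2a-2b}$. Take $N=\lceil n^{1/(2a+2b-1)}\rceil$. The chi-squared divergence between the two samples is then bounded, so every test between them has error probability bounded away from zero (Tsybakov 2009, theorem 2.2). By (A.11), $R_n\gtrsim n^{-m/(2a+2b-1)}$.

*Case 1, $a+3/2<b\le m+1$.* Here a conventional construction with known errors suffices. Take $f=f_*$, $\Delta x\sim H_a*G_1$, $\omega=n^{1/(2m+2a+1)}$, and $\delta=\omega^{-m}$. Let $\zeta_0$ be the $(m-1)$th derivative of a nonzero smooth function supported in $(0,1)$. Consider the regression functions
$$g_0(x)+\delta\sum_k\theta_k\zeta_0(\omega x-k),\qquad\theta_k\in\{0,1\},$$
where $k$ runs over the integers with $[k/\omega,(k+1)/\omega]\subset J$. They satisfy Assumption 3 for large $M$ and $n$.

Let $g$ and $\tilde g$ differ in one coordinate $\theta_k$, so that $D_t=f(e^{it\tilde g}-e^{itg})$. By Taylor's formula, $x^j\partial_t^lD_t$ equals $\delta\zeta_0(\omega x-k)F(x)$ plus a remainder, where $\|F\|_\infty\lesssim\langle t\rangle$ and $\|F\|_{C^{m-1}}\lesssim\langle t\rangle^m$.

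The leading term has $L^2$ norm $O(\delta\omega^{-1/2}\langle t\rangle)$. Integrating $\zeta_0$ by parts $m-1$ times bounds its $\|\cdot\|_{-(m-1)}$ norm by the same quantity times $(\langle t\rangle/\omega)^{m-1}$. The remainder has $L^2$ norm $O(\delta\omega^{-1/2}\langle t\rangle\min\{1,\delta\langle t\rangle\})$, and $\min\{1,\delta\langle t\rangle\}\le(\langle t\rangle/\omega)^a$ because $a\le m-1$. By (A.9),
$$\|D_t\|_*\lesssim\omega^{-m-a-1/2}\langle t\rangle^{1+a}.$$
Since $b>a+3/2$, (A.8) gives $\chi^2(\tilde p,p)\lesssim1/n$.

By Assouad's lemma (Tsybakov 2009, theorem 2.12), every estimator of $(\theta_k)$ misses, in the worst case, an expected fraction of the coordinates that is bounded away from zero. Apply this to the member of the family nearest to $\hat g$. Missing a fraction $\rho$ entails a loss of at least $c\delta\rho^{1/2}\ge c\delta\rho$. Hence $R_n\gtrsim\delta=n^{-m/(2m+2a+1)}$, which completes the proof of Theorem 1. ∎
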